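\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}
\newcommand{\A}{{\sf A}}
\newcommand{\K}{{\sf K}}
\newcommand{\R}{{\sf R}}
\newcommand{\D}{{\sf D}}
\newcommand{\M}{{\sf M}}
\newcommand{\C}{\mathcal{C}}
\renewcommand{\phi}{\varphi}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\begin{trivlist}\item\noindent{\em Proof.}}{\hfill$\boxtimes$\end{trivlist}}

\title{A Short Completeness Proof for the Logic of Agent Awareness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Naumov and Pavlova axiomatised knowledge together with de re and de dicto
awareness of agents. They proved strong completeness by growing a matrix of
maximal consistent sets through a chain of extensions. This paper proves the
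same theorem, for the same axioms and the same class of models, using a
canonical model defined in one step. Its worlds are labellings of agents by
maximal consistent sets, and a single relabelling lemma replaces the extension
process. The proof is self-contained and works for any nonempty set of
propositional variables.
\end{abstract}

\section{Introduction}

What an autonomous agent ought to do often depends on who it knows to be
around. A rescue drone should keep its distance from a person it can see,
whoever that person is. It should also keep searching if it knows that
somebody is injured, even when it cannot say who. The first kind of awareness
concerns an individual and is called {\em de re}. The second concerns a
description and is called {\em de dicto}.

Awareness has been studied as a notion separate from knowledge since the work
of \citet{fh87}. \citet{np26} instead treat it as knowledge of existence. They
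introduce modalities $\R$ and $\D$ for the two kinds of awareness, alongside a
knowledge modality $\K$. Their formulae describe an agent in a world, in the
egocentric tradition of \citet{p68}, \citet{gh93}, and \citet{slg13}. Their
main theorem gives a sound and strongly complete axiomatisation of the three
modalities.

The obstacle to completeness in this setting is that a maximal consistent set
describes a world-agent pair, whereas a model needs worlds and agents
separately. For a logic of know-who, \citet{en21} obtain both as equivalence
classes of nodes in a tree. \citet{nt23} obtain them as the rows and columns
of a matrix. \citet{np26} add row labels and an awareness relation to such
matrices. They list five types of requirements that a matrix must meet, prove
four lemmas that meet a requirement by adding a row or a column, enumerate the
requirements, and pass to a limit. We know of no other proof of their theorem.

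In this paper, we show that no step-by-step construction is needed. We fix a
large set of agents and take as worlds {\em all} suitable labellings of agents
by maximal consistent sets. The labels determine of whom an agent is aware.
She cannot distinguish two worlds if they give her the same knowledge and make
her aware of the same agents. Each label used in a world is used a fixed
infinite number of times. As a result, every world that the proof calls for is
obtained by deleting one agent or by redistributing the labels.

Several ingredients come from earlier work. The use of iterated awareness
formulae to keep a property out of a world is due to \citet{np26}, and our
syntactic lemmas condense their consistency arguments. The constancy of
awareness across indistinguishable worlds is also one of the conditions on
their matrices. The witnesses for $\K$ and $\R$ are those of the usual
canonical model \citep[Chapter~4]{brv01}. Describing a world by a set of types
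and taking many copies of each type is familiar from the quasimodel method
\citep{wz01,gkwz03}, and \citet{lw23} use functions from a fixed domain to
types as the worlds of a canonical model for an epistemic syllogistic. Our
contribution is the model in Definition~\ref{canonical} and the two lemmas
that follow it. No result of these works is assumed below.

\section{Running Example}

The following variant of an example of \citet{np26} shows the idea of the
construction. A drone $a$ sees a figure $b$ on a hillside and receives a
distress signal from an injured hiker. In the actual world $w$, the figure is
a ranger, and the hiker $c$ is hidden by trees. The drone considers one other
world $u$ possible. There, $b$ is the injured hiker, $c$ is absent, and nobody
is a ranger. In world $w$, the drone is aware of a ranger de re but not de
dicto. It is aware of an injured hiker de dicto but not de re.

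The set $\{a,b\}$ of agents of whom the drone is aware is the same in $w$ and
$u$. The properties of these agents can change, and the remaining agents can
disappear. Our canonical model turns this observation into the definition of
indistinguishability.

The next three sections recall the models, the semantics, and the axioms of
\citet{np26}. We then check soundness, introduce $\lambda$-free sets, and
prove completeness.

\section{Epistemic Models}

Fix a nonempty set of propositional variables, of any cardinality.

\begin{definition}\label{model}
An epistemic model $(W,\mathcal{A},P,\sim,\pi)$ consists of
\begin{enumerate}
\item a set $W$ of worlds and a set $\mathcal{A}$ of agents,
\item a presence relation $P\subseteq\mathcal{A}\times W$, for which we write
$P_a=\{w\mid aPw\}$ and $P_w=\{a\mid aPw\}$,
\item an equivalence relation $\sim_a$ on $P_a$ for each agent $a$,
\item a set $\pi(p)\subseteq P$ for each propositional variable $p$.
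\end{enumerate}
\end{definition}
In particular, $w\sim_a u$ implies that agent $a$ is present in both $w$ and
$u$.

\section{Syntax and Semantics}

Formulae are generated by the grammar
$$
\phi:=p\mid\neg\phi\mid\phi\to\phi\mid\K\phi\mid\R\phi\mid\D\phi,
$$
with $\wedge$, $\vee$, $\top$, and $\bot$ as the usual abbreviations.

\begin{definition}\label{sat}
For a world $w$ and an agent $a\in P_w$ of an epistemic model,
\begin{enumerate}
\item $w,a\Vdash p$ if $(a,w)\in\pi(p)$,
\item $w,a\Vdash\neg\phi$ if $w,a\nVdash\phi$,
\item $w,a\Vdash\phi\to\psi$ if $w,a\nVdash\phi$ or $w,a\Vdash\psi$,
\item $w,a\Vdash\K\phi$ if $u,a\Vdash\phi$ whenever $w\sim_a u$,
\item $w,a\Vdash\R\phi$ if $w,b\Vdash\phi$ for some agent $b\in P_w$ who is
present in every world $u$ such that $w\sim_a u$,
\item $w,a\Vdash\D\phi$ if, whenever $w\sim_a u$, we have $u,b\Vdash\phi$ for
some agent $b\in P_u$.
\end{enumerate}
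\end{definition}
In the running example, $w,a\Vdash\R(\text{``is a ranger''})$ and
$w,a\Vdash\D(\text{``is an injured hiker''})$.

\section{Axiomatisation}

The axioms are the propositional tautologies and the instances of the
following schemes:
\begin{enumerate}
\item Truth: $\K\phi\to\phi$,
\item Negative Introspection: $\neg\K\phi\to\K\neg\K\phi$,
\item Distributivity: $\K(\phi\to\psi)\to(\K\phi\to\K\psi)$,
\item Self-Awareness: $\phi\to\R\phi$ and $\K\phi\to\D\phi$,
\item Introspection of Awareness: $\D\phi\to\K\D\phi$,
\item Unawareness of Falsehood: $\neg\R\bot$ and $\neg\D\bot$,
\item Disjunctivity: $\R(\phi\vee\psi)\to\R\phi\vee\R\psi$,
\item General Awareness: $\D(\R\phi\vee\D\phi)\to\D\phi$.
\end{enumerate}
The rules are Modus Ponens, Necessitation, and Monotonicity for $\R$ and $\D$:
$$
\frac{\phi,\ \phi\to\psi}{\psi}\qquad
\frac{\phi}{\K\phi}\qquad
\frac{\phi\to\psi}{\R\phi\to\R\psi}\qquad
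\frac{\phi\to\psi}{\D\phi\to\D\psi}.
$$
The notation $\vdash\phi$ means that $\phi$ is a theorem of this system. The
notation $X\vdash\phi$ means that $\phi$ follows from the theorems and the
members of $X$ by Modus Ponens alone. A set $X$ is consistent if
$X\nvdash\bot$. We denote the set of all maximal consistent sets by $\C$.

We freely use propositional reasoning, including the deduction theorem and the
facts that each member of $\C$ contains all theorems and respects the Boolean
connectives. As in any normal modal logic, Necessitation and Distributivity
yield Monotonicity for $\K$, as well as
$\vdash\K\phi\wedge\K\psi\to\K(\phi\wedge\psi)$.

\begin{lemma}[Lindenbaum]\label{lindenbaum}
Every consistent set is contained in a member of $\C$.
\end{lemma}
\begin{proof}
Derivations are finite, so the union of a chain of consistent sets is
consistent. Apply Zorn's lemma.
\end{proof}

\section{Soundness}

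\begin{theorem}[soundness]
If $\vdash\phi$, then $w,a\Vdash\phi$ in every epistemic model, for every
world $w$ and every agent $a\in P_w$.
\end{theorem}
\begin{proof}
The first three axioms and Necessitation are sound because each $\sim_a$ is an
equivalence relation. For Self-Awareness, take $b=a$ in items~5 and~6 of
Definition~\ref{sat}. Introspection of Awareness holds because item~6 depends
on $w$ only through its $\sim_a$-class. For Disjunctivity and Monotonicity,
the agents who witness the antecedent also witness the consequent. The
tautologies and Modus Ponens are clearly sound. Finally, items~5 and~6 and the
reflexivity of $\sim_a$ give
\begin{equation}\label{somebody}
\text{if } w,a\Vdash\R\phi\vee\D\phi,
\text{ then } w,b\Vdash\phi \text{ for some } b\in P_w.
\end{equation}
For $\phi=\bot$, this is the soundness of Unawareness of Falsehood. Applied in
each world that $a$ cannot distinguish from the current one, it gives the
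soundness of General Awareness.
\end{proof}

\section{$\lambda$-free sets}

Let $\A\phi$ abbreviate $\R\phi\vee\D\phi$, so that General Awareness reads
$\D\A\phi\to\D\phi$. By statement~\eqref{somebody}, if nobody in a world has
property $\lambda$, then nobody there has property $\A\lambda$,
$\A\A\lambda$, and so on. This suggests which sets may describe the agents of
such a world.

\begin{definition}\label{free}
For a formula $\lambda$, let
$\Delta_\lambda=\{\lambda,\A\lambda,\A^2\lambda,\dots\}$. A set $X\in\C$ is
{\bf\em $\lambda$-free} if it is disjoint from $\Delta_\lambda$. The set of
all $\lambda$-free members of $\C$ is denoted by $S_\lambda$.
\end{definition}
A maximal consistent set is $\lambda$-assured in the sense of \citet{np26}
exactly when it is $\neg\lambda$-free.

\begin{lemma}\label{bottom}
$S_\bot=\C$.
\end{lemma}
\begin{proof}
If $\vdash\psi\to\bot$, then $\vdash\A\psi\to\bot$ by Monotonicity and
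Unawareness of Falsehood. By induction, $\vdash\A^n\bot\to\bot$ for each
$n\ge 0$.
\end{proof}

By a conjunction or a disjunction {\em over} a set of formulae, we mean the
conjunction or the disjunction of one of its nonempty finite subsets.

\begin{lemma}\label{collapse}
$\vdash\D\delta\to\D\lambda$ for each disjunction $\delta$ over
$\Delta_\lambda$.
\end{lemma}
\begin{proof}
Self-Awareness gives $\vdash\psi\to\A\psi$ for each $\psi$. Hence,
$\vdash\delta\to\A^n\lambda$ for a large enough $n$, and
$\vdash\D\delta\to\D\A^n\lambda$ by Monotonicity. Now apply General Awareness
$n$ times.
\end{proof}

\section{Completeness}

\subsection{Witnesses}

For $X,Y\in\C$, let $X^\K=\{\psi\mid\K\psi\in X\}$ and write
\begin{align*}
X\equiv Y &\quad\text{if}\quad X^\K=Y^\K,\\
X\rightsquigarrow Y &\quad\text{if}\quad \R\psi\in X\text{ for each }\psi\in Y.
\end{align*}
The relation $\rightsquigarrow$ is reflexive by Self-Awareness.

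\begin{lemma}\label{S5}
If $X,Y\in\C$ and $X^\K\subseteq Y$, then $X\equiv Y$.
\end{lemma}
\begin{proof}
If $\K\psi\notin X$, then $\neg\K\psi\in X^\K\subseteq Y$ by Negative
Introspection, so $\K\psi\notin Y$. Thus, $Y^\K\subseteq X^\K$. Then
$Y^\K\subseteq X$ by Truth, and the same argument with $X$ and $Y$ exchanged
gives $X^\K\subseteq Y^\K$.
\end{proof}

The next lemma is the only consistency argument needed for the three
modalities.

\begin{lemma}[separation]\label{separation}
Let $\M\in\{\K,\R,\D\}$ and $X\in\C$, and let $\Gamma$ and $\Delta$ be
nonempty sets of formulae. Suppose that $\M\gamma\in X$ for each conjunction
$\gamma$ over $\Gamma$, and $\M\delta\notin X$ for each disjunction $\delta$
over $\Delta$. Then some $Y\in\C$ contains $\Gamma$ and is disjoint from
$\Delta$.
\end{lemma}
\begin{proof}
If $\Gamma\cup\{\neg\psi\mid\psi\in\Delta\}$ were inconsistent, then
$\vdash\gamma\to\delta$ for some such $\gamma$ and $\delta$. Monotonicity
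would give $\vdash\M\gamma\to\M\delta$, contrary to the assumptions. So the
set is consistent, and Lemma~\ref{lindenbaum} applies.
\end{proof}

\begin{lemma}[witnesses]\label{witness}
For all formulae $\phi,\lambda$ and each $X\in S_\lambda$,
\begin{enumerate}
\item if $\K\phi\notin X$, then $X\equiv Y$ for some $Y\in\C$ such that
$\phi\notin Y$,
\item if $\D\phi\notin X$, then $X\equiv Y$ for some $Y\in S_\phi$,
\item if $\D\phi\in X$, then $\phi\in Y$ for some $Y\in S_\lambda$,
\item $\R\phi\in X$ iff $\phi\in Y$ for some $Y\in S_\lambda$ such that
$X\rightsquigarrow Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each case, we apply Lemma~\ref{separation} to a suitable triple
$(\M,\Gamma,\Delta)$. Note that $\top\in X^\K$ and that $\K\gamma\in X$ for
each conjunction $\gamma$ over $X^\K$.

\smallskip\noindent{\em Item 1.}
Use $(\K,X^\K,\{\phi\})$. Then $X\equiv Y$ by Lemma~\ref{S5}.

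\smallskip\noindent{\em Item 2.}
Use $(\D,X^\K,\Delta_\phi)$. The condition on conjunctions holds by the
Self-Awareness axiom $\K\gamma\to\D\gamma$, and the condition on disjunctions
holds by Lemma~\ref{collapse}. Again, $X\equiv Y$ by Lemma~\ref{S5}.

\smallskip\noindent{\em Item 3.}
Use $(\D,\{\phi\},\Delta_\lambda)$. Since $\A\lambda\notin X$, we have
$\D\lambda\notin X$. So the condition on disjunctions holds by
Lemma~\ref{collapse}.

\smallskip\noindent{\em Item 4.}
The direction $(\Leftarrow)$ is immediate from the definition of
$\rightsquigarrow$. For $(\Rightarrow)$, use
$(\R,\{\phi\},\{\psi\mid\R\psi\notin X\})$. The last set contains $\bot$ by
Unawareness of Falsehood and meets the condition on disjunctions by
Disjunctivity. Since $Y$ is disjoint from this set, $X\rightsquigarrow Y$. If
$\A^n\lambda\in Y$, then $\R\A^n\lambda\in X$ and hence
$\A^{n+1}\lambda\in X$, which is impossible. Therefore, $Y\in S_\lambda$.
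\end{proof}

\subsection{Canonical Model}

Fix an infinite cardinal $\kappa\ge|\C|$. The only fact of cardinal arithmetic
that we need is $\kappa\cdot\kappa=\kappa$.

\begin{definition}\label{canonical}
The canonical model $(W,\mathcal{A},P,\sim,\pi)$ is defined as follows.
\begin{enumerate}
\item $\mathcal{A}$ is any set with more than $\kappa$ elements.
\item $W$ is the set of all partial functions $w$ from $\mathcal{A}$ to $\C$
such that the range of $w$ is $S_\lambda$ for some formula $\lambda$, and $w$
takes each of its values at exactly $\kappa$ agents.
\item $P_w$ is the domain of $w$.
\item For $w,u\in P_a$, let $w\sim_a u$ if $w(a)\equiv u(a)$ and
$N_w(a)=N_u(a)$, where
$$N_w(a)=\{b\in P_w\mid w(a)\rightsquigarrow w(b)\}.$$
\item $\pi(p)=\{(a,w)\in P\mid p\in w(a)\}$.
\end{enumerate}
\end{definition}
Each $\sim_a$ is defined by equalities, so it is an equivalence relation and
the tuple is an epistemic model. We call $w(a)$ the {\em label} of agent $a$
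in world $w$. Because $\rightsquigarrow$ is reflexive, $N_w(a)$ contains all
$\kappa$ agents with label $w(a)$, including $a$ herself. Also,
$|P_w|\le|\C|\cdot\kappa=\kappa$. Thus,
\begin{equation}\label{size}
a\in N_w(a)\quad\text{and}\quad|N_w(a)|=\kappa.
\end{equation}

The set $N_w(a)$ plays the role of $\{a,b\}$ in the running example. The first
lemma below confirms that it consists of the agents of whom $a$ is aware. The
second shows that the labels can be changed while this set stays the same.

\begin{lemma}[awareness]\label{awareness}
For any world $w$ and any $a,b\in P_w$, we have $b\in N_w(a)$ iff $b$ is
present in every world $u$ such that $w\sim_a u$.
\end{lemma}
\begin{proof}
$(\Rightarrow):$ If $w\sim_a u$, then $N_w(a)=N_u(a)\subseteq P_u$.

\noindent$(\Leftarrow):$ Suppose that $b\notin N_w(a)$, so $b\neq a$. Delete
$b$ from the domain of $w$. Since $\kappa$ is infinite, the result $u$ is
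still a world. Moreover, $u(a)=w(a)$ and $N_u(a)=N_w(a)$. Thus, $w\sim_a u$
and $b\notin P_u$.
\end{proof}

\begin{lemma}[relabelling]\label{relabelling}
If $a\in P_w$, $Y\in S_\lambda$, and $w(a)\equiv Y$, then there is a world $u$
with range $S_\lambda$ such that $w\sim_a u$ and $u(a)=Y$.
\end{lemma}
\begin{proof}
Let $T=\{Z\in S_\lambda\mid Y\rightsquigarrow Z\}$. Then $Y\in T$ and
$|T|\le\kappa$. By statement~\eqref{size}, we can partition $N_w(a)$ into sets
$B_Z$ of size $\kappa$, one for each $Z\in T$, so that $a\in B_Y$. More than
$\kappa$ agents lie outside $N_w(a)$. Among them, choose pairwise disjoint
sets $B_Z$ of size $\kappa$, one for each $Z\in S_\lambda\setminus T$.

Let $u$ take the value $Z$ on $B_Z$ for each $Z\in S_\lambda$ and be undefined
elsewhere. Then $u$ is a world with range $S_\lambda$. Furthermore,
$u(a)=Y\equiv w(a)$ and $N_u(a)=\bigcup_{Z\in T}B_Z=N_w(a)$. Therefore,
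$w\sim_a u$.
\end{proof}

\begin{lemma}[truth]\label{truth}
$w,a\Vdash\phi$ iff $\phi\in w(a)$, for each world $w$ of the canonical model,
each agent $a\in P_w$, and each formula $\phi$.
\end{lemma}
\begin{proof}
We use induction on $\phi$, for all $w$ and $a$ at once. Propositional
variables are handled by the definition of $\pi$, and Boolean connectives by
the fact that $w(a)\in\C$.

\medskip\noindent{\em Case $\phi=\K\psi$.}

\noindent$(\Rightarrow):$ Suppose that $\K\psi\notin w(a)$. Item~1 of
Lemma~\ref{witness} gives $Y\equiv w(a)$ such that $\psi\notin Y$. By
Lemma~\ref{bottom}, $Y\in S_\bot$. So Lemma~\ref{relabelling} gives a world
$u$ such that $w\sim_a u$ and $u(a)=Y$. By the induction hypothesis,
$u,a\nVdash\psi$. Hence, $w,a\nVdash\K\psi$.

\noindent$(\Leftarrow):$ If $\K\psi\in w(a)$ and $w\sim_a u$, then
$\K\psi\in u(a)$. Thus, $\psi\in u(a)$ by Truth, and $u,a\Vdash\psi$ by the
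induction hypothesis.

\medskip\noindent{\em Case $\phi=\R\psi$.}

\noindent Let $S_\lambda$ be the range of $w$. By Lemma~\ref{awareness} and
the induction hypothesis, $w,a\Vdash\R\psi$ iff $\psi$ belongs to the label of
some agent in $N_w(a)$. These labels are exactly the sets $Y\in S_\lambda$
such that $w(a)\rightsquigarrow Y$. By item~4 of Lemma~\ref{witness}, one of
them contains $\psi$ iff $\R\psi\in w(a)$.

\medskip\noindent{\em Case $\phi=\D\psi$.}

\noindent$(\Rightarrow):$ Suppose that $\D\psi\notin w(a)$. By item~2 of
Lemma~\ref{witness} and Lemma~\ref{relabelling}, there is a world $u$ with
range $S_\psi$ such that $w\sim_a u$. No label in $u$ contains $\psi$. By the
induction hypothesis, no agent satisfies $\psi$ in $u$. Hence,
$w,a\nVdash\D\psi$.

\noindent$(\Leftarrow):$ Suppose that $\D\psi\in w(a)$ and $w\sim_a u$. By
Introspection of Awareness, $\K\D\psi$ belongs to $w(a)$ and hence to $u(a)$.
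So $\D\psi\in u(a)$ by Truth. Item~3 of Lemma~\ref{witness}, applied to $u(a)$
and the range of $u$, gives an agent $b\in P_u$ such that $\psi\in u(b)$. By
the induction hypothesis, $u,b\Vdash\psi$.
\end{proof}

\begin{theorem}[strong completeness]
If $X\nvdash\phi$, then some epistemic model has a world $w$ and an agent
$a\in P_w$ such that $w,a\Vdash\chi$ for each $\chi\in X$ and
$w,a\nVdash\phi$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lindenbaum}, the consistent set $X\cup\{\neg\phi\}$ is contained
in some $Y\in\C$. Choose pairwise disjoint sets of $\kappa$ agents, one for
each member of $\C$, and label the agents accordingly. By Lemma~\ref{bottom},
this labelling $w$ is a world of the canonical model. Take any agent $a$ with
$w(a)=Y$ and apply Lemma~\ref{truth}.
\end{proof}

\section{Conclusion}

We have proved the soundness and strong completeness theorem of \citet{np26}
without partial models, requirements, or limits. One explicitly defined model
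satisfies every consistent set of formulae, and the language need not be
countable. This model is uncountable, whereas the matrix construction gives a
countable model for a countable language. Nothing is lost by this difference.
Definitions~\ref{model} and~\ref{sat} are first-order, so for a countable
language the downward L\"owenheim--Skolem theorem gives a countable elementary
substructure that contains the chosen world and agent and satisfies the same
formulae there.

\end{document}
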